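# Characterising Convergence beyond Upper Transition Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

An upper transition operator on a finite state space is convergent if each of its orbits has a limit. De Bock, Erreygers and Persiau characterised this property by means of accessibility graphs. Their operators are non-expansive for the supremum norm, and they are also monotone and convex. We show that either of these two features suffices for a complete characterisation. A non-expansive operator is convergent if and only if it has a fixed point and, at every fixed point, an associated finite map on sign patterns has no cycle in which some state takes both signs. For operators given by rational circuits of maxima, minima and non-expansive affine gates, deciding convergence is PSPACE-complete. For a monotone convex operator with bounded orbits, a single graph determines convergence, all periods, and the dimension of every set of periodic points. If the operator also commutes with adding constants, this graph can be obtained from any one fixed point with a cubic number of edge tests.

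## 1 INTRODUCTION

The long-run upper expectations of an imprecise Markov chain are governed by the iterates of its upper transition operator [De Cooman et al., 2009]. De Bock et al. [2026, Theorem 12] give a necessary and sufficient condition for these iterates to converge. Their argument uses that the operator is subadditive, positively homogeneous and dominated by the maximum. Closely related models violate these assumptions: penalising transition probabilities destroys homogeneity, and mixing upper with lower expectations destroys subadditivity.

We give two extensions of their theorem, both for finite state spaces. Theorem 4 characterises convergence for every operator that is non-expansive for the supremum norm, without monotonicity, convexity or homogeneity. Its condition is local and combinatorial, but has to hold at every fixed point. Theorem 9 treats monotone convex operators with bounded orbits, which need not be non-expansive. It replaces the upper bounds on periods and dimensions of Akian and Gaubert [2003] by exact values, and it contains the theorem of De Bock et al. [2026] as a special case.

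Section 2 introduces the operators, and Section 3 reviews what is known about their convergence. Section 4 deals with non-expansive operators and the complexity of deciding convergence. Section 5 deals with monotone convex operators. All proofs are in the appendices.

## 2 TRANSITION OPERATORS

Let $\mathcal X$ be a state space with $N<\infty$ elements. A *class* is a non-empty subset of $\mathcal X$. We write $\mathbb I_A$ for the indicator of $A\subseteq\mathcal X$ and $\mathbb I_y$ for that of $\{y\}$. The space $\mathbb R^{\mathcal X}$ carries the pointwise order and the supremum norm. An *operator* is any map $\mathrm T\colon\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$.

### 2.1 UPPER TRANSITION OPERATORS

Non-empty sets $\mathcal Q^x$ of probability mass functions, one for each state, define the *upper transition operator*
$$\overline{\mathrm T}f(x)=\sup\{\mathrm E_q(f)\colon q\in\mathcal Q^x\}$$
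and its conjugate $\underline{\mathrm T}f=-\overline{\mathrm T}(-f)$. Besides being positively homogeneous, $\mathrm T=\overline{\mathrm T}$ has the following properties, for all $f,g\in\mathbb R^{\mathcal X}$, $\lambda\in[0,1]$ and $\mu\in\mathbb R$:

- P1. $\|\mathrm Tf-\mathrm Tg\|\le\|f-g\|$ (*non-expansive*);
- P2. if $f\le g$ then $\mathrm Tf\le\mathrm Tg$ (*monotone*);
- P3. $\mathrm T(\lambda f+(1-\lambda)g)\le\lambda\mathrm Tf+(1-\lambda)\mathrm Tg$ (*convex*);
- P4. $\mathrm T(f+\mu)=\mathrm Tf+\mu$ (*constant additive*).

Note that (P2) and (P4) imply (P1).

### 2.2 WIDER CLASSES OF OPERATORS

Subtracting a penalty from each $\mathrm E_q(f)$ gives the Bellman operator of a Markov decision process with arbitrary action sets. When finite-valued, it satisfies (P1)–(P4), but it need not be positively homogeneous. If the weights $q\geq0$ need not sum to one, only (P2) and (P3) remain. In the other direction, Shapley operators of zero-sum stochastic games satisfy (P1) but in general not (P3). So do operators that use upper expectations in some states and lower expectations in others.

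**Example 1.** Our running example has $\mathcal X=\{1,2\}$ and a parameter $c\ge0$. With $\varphi_c(s)=\sqrt{1+\max\{s-c,0\}^2}-1$, let
$$\mathrm Tf(1)=f(2)+\varphi_c\big(f(1)-f(2)\big),\qquad \mathrm Tf(2)=f(1).$$
This chain alternates between its two states, except that it may stay in state 1 with probability $q$ at a penalty of $cq+1-\sqrt{1-q^2}$. The operator satisfies (P1)–(P4), and its fixed points are the constant functions.

## 3 CONVERGENCE

**Definition 1.** An operator $\mathrm T$ is *convergent* if the *orbit* $(\mathrm T^nf)_{n\ge0}$ converges for every $f\in\mathbb R^{\mathcal X}$.

A convergent operator has bounded orbits and, if it is continuous, a fixed point.

### 3.1 THE CONDITION FOR UPPER TRANSITION OPERATORS

The *communication classes* of a directed graph are its strongly connected components. Such a class is *maximal* if no edge leaves it. If it contains an edge, possibly a loop, its *cyclicity* is the greatest common divisor of the lengths of its closed paths.

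For a class $A$, De Bock et al. [2026] consider the graph $\mathcal G_A$ on $A$ with an edge from $x$ to $y$ if
$$\overline{\mathrm T}(-\alpha\mathbb I_{A^{\mathrm c}}+\mathbb I_y)(x)>0\quad\text{for all }\alpha>0.\tag{1}$$
They start from $A_1=\mathcal X$. Given $A_k$, let $B_k$ be the union of $A_k^{\mathrm c}$ and the maximal communication classes of $\mathcal G_{A_k}$. Then $A_{k+1}$ consists of the states $x\notin B_k$ with $\underline{\mathrm T}^n\mathbb I_{B_k}(x)=0$ for all $n$, and the construction stops when this set is empty. Their Theorem 12 says that $\overline{\mathrm T}$ is convergent if and only if all the maximal communication classes met along the way have cyclicity 1. It builds on Hermans and De Cooman [2012] and De Bock et al. [2025].

### 3.2 KNOWN CONDITIONS FOR OTHER OPERATORS

Schweitzer and Federgruen [1977] characterise convergence for Bellman operators with finitely many actions. For any operator with a fixed point that satisfies (P2)–(P4), Akian and Gaubert [2003, Theorem 1.1] construct a *critical graph* from the subdifferential at that fixed point. All periods divide the cyclicity of this graph, and its number of components bounds the dimension of the set of fixed points. These bounds are exact for piecewise affine operators, but not in general. Akian et al. [2011] extend this theory to suitably stable fixed and periodic points without (P4).

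**Example 2.** In the running example, the derivative at every fixed point is the map that swaps the two states. The critical graph is therefore a cycle of length 2, whatever $c$ is. The recession operator $\lim_{s\to\infty}\mathrm T(sf)/s$ does not depend on $c$ either. We will see that $\mathrm T$ is convergent only for $c=0$. Convergence therefore cannot be decided by applying the condition of Section 3.1 to either of these two upper transition operators.

Without convexity, the basic result is the following one of Nussbaum [1990] and Sine [1990]: if $\mathrm T$ is non-expansive and has a fixed point, then for every $f$ there is some $p\geq1$ such that $(\mathrm T^{np}f)_{n\geq0}$ converges. Jiang [1996] and Lins [2022] give a sufficient condition for convergence of monotone maps, known as type K. Akian et al. [2020] characterise the *uniqueness* of a fixed point, up to constants, under (P2) and (P4) by means of a local game. Lins [2021] characterises uniqueness for polyhedral norms, using faces of the unit ball. The next section brings this local point of view to convergence, where there may be many fixed points.

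## 4 A CONDITION FOR NON-EXPANSIVE OPERATORS

### 4.1 SIGN MAPS

A *sign pattern* is an element of $\{-1,0,1\}^{\mathcal X}$. For $g\in[-1,1]^{\mathcal X}$, let $[g]$ be the sign pattern obtained by rounding towards zero. So $[g](x)=g(x)$ if $|g(x)|=1$, and $[g](x)=0$ otherwise.

**Lemma 2.** *Let $v$ be a fixed point of a non-expansive operator $\mathrm T$, and let $\sigma$ be a sign pattern. Then*
$$\Phi_v\sigma:=\left[\frac{\mathrm T(v+\epsilon\sigma)-v}{\epsilon}\right]$$
*is the same for all sufficiently small $\epsilon>0$.*

We call $\Phi_v$ the *sign map* at $v$. It records the states in which a small perturbation of $v$ is passed on without any loss. Since it acts on a finite set, each of its orbits ends in a cycle.

**Definition 3.** A cycle of $\Phi_v$ is *alternating* if it contains patterns $\sigma$ and $\tau$ with $\sigma(x)=1$ and $\tau(x)=-1$ for some state $x$.

### 4.2 STATING THE CONDITION

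**Theorem 4.** *A non-expansive operator $\mathrm T$ is convergent if and only if it has a fixed point and, for every fixed point $v$, the sign map $\Phi_v$ has no alternating cycle.*

The condition involves only one-step evaluations of $\mathrm T$ near its fixed points. The key to its sufficiency is that every non-constant periodic orbit leaves a trace in the sign map at a fixed point in its centre.

To compare it with the type K condition, let $\mathrm T$ be non-expansive and monotone, and suppose that $f\le g$ and $f(x)<g(x)$ imply $\mathrm Tf(x)<\mathrm Tg(x)$. Comparing $v+\epsilon\sigma$ with $v\pm\epsilon$ shows that $\Phi_v\sigma(x)\in\{0,\sigma(x)\}$. All cycles then have length one. Theorem 4 asks for less.

**Example 3.** In the running example, all fixed points have the same sign map. If $c>0$, it exchanges $(1,-1)$ and $(-1,1)$, so $\mathrm T$ is not convergent. If $c=0$, it maps $(1,-1)$ to $(0,1)$, because $0<\varphi_0(2\epsilon)<2\epsilon$. Its cycles are then the three constant patterns and the pair $\{(0,1),(1,0)\}$. None of them is alternating, so $\mathrm T$ is convergent.

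It is not enough to inspect one fixed point, even if $\mathrm T$ is monotone, constant additive and positively homogeneous.

**Example 4.** On $\mathcal X=\{1,2,3,4\}$, let $\mathrm Tf(1)=f(1)$, $\mathrm Tf(2)=f(2)$, $\mathrm Tf(4)=f(3)$ and
$$\mathrm Tf(3)=\operatorname{median}\Big\{\tfrac{2f(1)+f(2)}3,\ f(4),\ \tfrac{f(1)+2f(2)}3\Big\}.$$
At $v=0$, we can only have $\Phi_v\sigma(3)=\pm1$ if $\sigma(1)=\sigma(2)=\pm1$, so no cycle is alternating. At the fixed point $v=(0,6,3,3)$, the sign map exchanges $(0,0,1,-1)$ and $(0,0,-1,1)$. Hence $\mathrm T$ is not convergent.

### 4.3 DECIDING THE CONDITION

A *circuit operator* is given by an acyclic circuit with inputs $f(y)$ and one output $\mathrm Tf(x)$ for each state $x$. Its gates compute $\max\{g,g'\}$, $\min\{g,g'\}$ or $\gamma+\lambda g+\mu g'$, with rational coefficients written in binary and $|\lambda|+|\mu|\le1$. Circuit operators are non-expansive. They include the Shapley operators of finite turn-based stochastic games with rational data.

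**Theorem 5.** *Deciding whether a circuit operator is convergent is PSPACE-complete. It is already PSPACE-hard if every $\mathrm Tf(x)$ is either the maximum or the minimum of $f$ over a given class.*

The upper bound rests on Theorem 4. It is not obtained by running the iteration, whose values can require exponentially many bits [Balaji et al., 2019]. The lower bound adapts standard simulations of space-bounded machines by Boolean networks [Goles et al., 2015, Jaggard et al., 2015]. It shows that, unless P equals PSPACE, there is no polynomial-time criterion once upper and lower expectations may be mixed.

## 5 A CONDITION FOR MONOTONE CONVEX OPERATORS

In this section, unless stated otherwise, $\mathrm T$ is monotone and convex and all its orbits are bounded. We do not assume (P1) or (P4).

### 5.1 ACCESSIBILITY AND SUPERHARMONIC FUNCTIONS

Let $\mathcal H:=\{h\colon\mathrm Th\le h\}$ be the set of *superharmonic* functions. It is convex, and Appendix C shows that it is non-empty. A state $x$ is *tight* if $\mathrm Th(x)=h(x)$ for all $h\in\mathcal H$. We collect the tight states in $\mathcal X_{\mathrm t}$.

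**Definition 6.** The graph $\mathcal R(\mathrm T)$ has nodes $\mathcal X$, and an edge $x\Rightarrow y$ if
$$\mathrm T(h+\epsilon\mathbb I_y)(x)>h(x)\quad\text{for all }h\in\mathcal H\text{ and }\epsilon>0.$$
An *initial class* is a communication class of $\mathcal R(\mathrm T)$ that contains an edge and that no edge enters from outside.

The quantifier over $\mathcal H$ can be replaced by a single function.

**Lemma 7.** *Let $h^*$ lie in the relative interior of $\mathcal H$. Then $\mathrm Th^*(x)<h^*(x)$ for all $x\notin\mathcal X_{\mathrm t}$. Moreover, there is some $\eta>0$ such that $\mathrm T(h^*+\eta\mathbb I_S)(x)\le h^*(x)$ whenever $x$ has no edge to a state in $S\subseteq\mathcal X$.*

The tight states can be read off from the graph.

**Lemma 8.** *A state is tight if and only if it has an incoming edge, and if and only if it is accessible from an initial class.*

### 5.2 STATING THE CONDITION

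Let $d_C$ be the cyclicity of the initial class $C$. Let $d$ be the least common multiple of these numbers, with $d=1$ if there are none.

**Theorem 9.** *A monotone convex operator $\mathrm T$ is convergent if and only if its orbits are bounded and every initial class has cyclicity 1. More precisely, if its orbits are bounded, then for all $p\geq1$:*

*(i) $\mathrm T^p$ is convergent if and only if $d$ divides $p$;*

*(ii) $\mathrm T$ has a periodic point of minimal period $p$ if and only if $p$ divides $d$;*

*(iii) the map $u\mapsto\big((\mathrm T^tu)|_{\mathcal X_{\mathrm t}}\big)_{t=0}^{p-1}$ is a bijection from the set of fixed points of $\mathrm T^p$ onto a convex set of dimension $\sum_C\gcd(p,d_C)$, where $C$ ranges over the initial classes.*

We do not reduce the boundedness of the orbits to a graph condition. Under (P1), it is equivalent to the existence of a fixed point, so it holds automatically if also $\mathrm T0=0$.

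In contrast with Section 3.1, the relevant classes are those that no edge *enters*.

**Example 5.** Let $\mathrm Tf=\big(f(1)+f(2),\ f(3)/2,\ f(2)/2\big)$ on $\mathcal X=\{1,2,3\}$. This operator has bounded orbits but is not non-expansive. We have $\mathcal H=\{h\colon h(2)=h(3)=0\}$, and the edges are $1\Rightarrow1$, $1\Rightarrow2$, $2\Rightarrow3$ and $3\Rightarrow2$. The maximal class $\{2,3\}$ has cyclicity 2. The only initial class is $\{1\}$, so $\mathrm T$ is convergent.

### 5.3 DETERMINING THE GRAPH

Suppose now that $\mathrm T$ is also constant additive, and fix any one fixed point $v$. For a class $A$, let $\mathcal G_A$ be the graph on $A$ with an edge from $x$ to $y$ if
$$\mathrm T(v-\alpha\mathbb I_{A^{\mathrm c}}+\epsilon\mathbb I_y)(x)>v(x)\quad\text{for all }\alpha,\epsilon>0.\tag{2}$$
For an upper transition operator and $v=0$, this is (1).

Start from the partition $\{\mathcal X\}$. As long as $\mathcal G_A$ is not strongly connected for some part $A$, replace $A$ by the communication classes of $\mathcal G_A$. This *splitting procedure* is modelled on the decomposition of a Markov decision process into maximal end components [de Alfaro, 1997]. It examines at most $2N-1$ parts, so it needs $O(N^3)$ tests of the form (2).

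**Proposition 10.** *Let $\mathrm T$ be monotone, convex and constant additive, with a fixed point $v$. Then $\mathcal R(\mathrm T)$ is the disjoint union of the graphs $\mathcal G_A$ over the parts $A$ of the final partition. The initial classes are the final parts that contain an edge.*

The next result shows that Theorem 9 reduces to Theorem 12 of De Bock et al. [2026] in their setting.

**Proposition 11.** *For an upper transition operator, the initial classes are exactly the maximal communication classes of the graphs $\mathcal G_{A_k}$ in Section 3.1, with the same edges.*

We end with the running example, and with one in which the bounds from the critical graph are strict although $\mathrm T$ is not convergent.

**Example 6.** In the running example, with $v=0$, the graph $\mathcal G_{\mathcal X}$ has edges from 1 to 2 and back, so no splitting occurs. It has no loop at 2. It has a loop at 1 if and only if $\varphi_c(\epsilon)>0$ for all $\epsilon>0$, that is, if and only if $c=0$. Hence $d=1$ for $c=0$ and $d=2$ for $c>0$, in agreement with Example 3.

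**Example 7.** Let $\mathcal X=\mathbb Z_6\cup\{\mathsf F\}$. Put $\mathrm Tf(\mathsf F)=f(\mathsf F)$, $\mathrm Tf(i)=f(i+1)$ for $i\in\mathbb Z_6\setminus\{0\}$, and
$$\mathrm Tf(0)=\max\big\{f(1)+\varphi_0\big(f(3)-f(1)\big),\ f(\mathsf F)\big\}.$$
The critical graph consists of a cycle of length 6 and a loop at $\mathsf F$. It only tells us that periods divide 6 and that the periodic points form a set of dimension at most 7.

With $v=0$, the procedure splits $\mathcal X$ into $\{\mathsf F\}$ and $\mathbb Z_6$, and then stops. Besides the cycle, $\mathcal G_{\mathbb Z_6}$ has an edge from 0 to 3, which creates a closed path of length 4. The initial classes therefore have cyclicities 1 and 2. So the minimal periods are exactly 1 and 2, and the periodic points form a set of dimension 3.

## A PROOFS REGARDING SIGN MAPS

Here $\mathrm T$ is non-expansive. For sign patterns, we write $\sigma\preceq\tau$ if $\tau(x)=\sigma(x)$ whenever $\sigma(x)\ne0$. Given a fixed point $v$, each pattern $\sigma$ determines a face of the ball of radius $\epsilon$ around $v$:
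$$F_\epsilon(\sigma):=\big\{f\colon\|f-v\|\le\epsilon\text{ and }\sigma\preceq[(f-v)/\epsilon]\big\}.$$

**Lemma 12.** *Let $r>0$ and $\|u-v\|\le r$, and put $\sigma=[(u-v)/r]$ and $\tau=[(\mathrm Tu-v)/r]$. Then $\mathrm TF_\epsilon(\sigma)\subseteq F_\epsilon(\tau)$ for all sufficiently small $\epsilon>0$.*

*Proof.* Let $\epsilon\le r/2$ be so small that $|u(x)-v(x)|\le r-2\epsilon$ whenever $\sigma(x)=0$. Every $f\in F_\epsilon(\sigma)$ then satisfies $\|f-u\|\le r-\epsilon$. By (P1), $\|\mathrm Tf-\mathrm Tu\|\le r-\epsilon$ and $\|\mathrm Tf-v\|\le\epsilon$. If $\mathrm Tu(x)=v(x)\pm r$, these two inequalities force $\mathrm Tf(x)=v(x)\pm\epsilon$. □

*Proof of Lemma 2.* Let $\tau_r:=[(\mathrm T(v+r\sigma)-v)/r]$, and choose $r>0$ such that $\tau_r$ has as many non-zero entries as possible. Lemma 12 with $u=v+r\sigma$ gives $\tau_r\preceq\tau_\epsilon$ for all small $\epsilon$. By the choice of $r$, equality holds. □

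**Lemma 13.** *For every fixed point $v$:*

*(i) $\mathrm TF_\epsilon(\sigma)\subseteq F_\epsilon(\Phi_v\sigma)$ for all $\sigma$ and all sufficiently small $\epsilon>0$;*

*(ii) if $\sigma\preceq\sigma'$, then $\Phi_v\sigma\preceq\Phi_v\sigma'$;*

*(iii) if $r>0$ and $\|u-v\|\le r$, then $[(\mathrm Tu-v)/r]\preceq\Phi_v[(u-v)/r]$.*

*Proof.* For (i), apply Lemma 12 to $u=v+r\sigma$ with $r$ small. For (ii), apply (i) to $v+\epsilon\sigma'\in F_\epsilon(\sigma)$. For (iii), apply Lemma 12 to the point $v+\epsilon\sigma\in F_\epsilon(\sigma)$, with $\sigma=[(u-v)/r]$. □

### A.1 SUFFICIENCY IN THEOREM 4

Suppose that $\mathrm T$ has a fixed point but is not convergent. By the theorem of Nussbaum and Sine stated in Section 3.2, it has a periodic orbit $u_n=\mathrm T^nu_0$ that is not constant. Let $a=\min_nu_n$ and $b=\max_nu_n$, pointwise, and let $r=\|b-a\|/2>0$.

We use the set of Chebyshev centres, a classical tool in hyperconvex spaces [Baillon, 1988]:
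$$Q:=\{g\colon\|g-u_n\|\le r\text{ for all }n\}=\{g\colon b-r\le g\le a+r\}.$$
This is a non-empty compact box. Since $\mathrm T$ is non-expansive and permutes the orbit, $\mathrm TQ\subseteq Q$. By Brouwer's theorem, $Q$ contains a fixed point $v$.

Put $\sigma_n=[(u_n-v)/r]$. Lemma 13(iii) gives $\sigma_{n+1}\preceq\Phi_v\sigma_n$. By Lemma 13(ii) and induction, $\sigma_n\preceq\Phi_v^n\sigma_0$ for all $n$.

Choose $x$ with $b(x)-a(x)=2r$. Since $v\in Q$, we have $v(x)=b(x)-r=a(x)+r$. So $\sigma_n(x)$ takes both values $1$ and $-1$ infinitely often, and therefore so does $\Phi_v^n\sigma_0(x)$. The cycle in which $(\Phi_v^n\sigma_0)_{n\geq0}$ ends is thus alternating. □

### A.2 NECESSITY IN THEOREM 4

A convergent non-expansive operator has a fixed point. Suppose that $\sigma$ lies on an alternating cycle of some $\Phi_v$, and take $\epsilon$ as in Lemma 13(i). Then $\mathrm T^n(v+\epsilon\sigma)\in F_\epsilon(\Phi_v^n\sigma)$ for all $n$. In some state $x$, this orbit takes both values $v(x)\pm\epsilon$ infinitely often, so it does not converge. □

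## B PROOF FOR THEOREM 5

### B.1 MEMBERSHIP

The *type* of a function $v$ records, for each maximum or minimum gate, whether its first argument is smaller than, equal to or larger than its second when the input is $v$.

Given a candidate type, replace each such gate by the argument that the type selects, taking the first one in case of a tie. Every gate becomes an affine function of the input. Its coefficients have polynomial bit size: they are bounded by 1 plus the sum of the $|\gamma|$, and the product of all denominators in the circuit is a common denominator. By induction along the circuit, $v$ has the candidate type exactly when these affine functions satisfy the prescribed comparisons. The fixed points of this type are therefore the solutions of a polynomial-size system of linear equations and strict inequalities. Linear programming decides whether there are any.

Let $\mathrm D$ be the circuit obtained by deleting the constants $\gamma$, replacing every gate without a tie by its selected argument, and keeping the gates with a tie. For a fixed point $v$ of the given type, another induction gives $\mathrm T(v+\epsilon\sigma)=v+\epsilon\mathrm D\sigma$ for small $\epsilon$. So $\Phi_v\sigma=[\mathrm D\sigma]$ depends only on the type and on $\sigma$, and is computable in polynomial time.

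Now enumerate the types of fixed points and, for each of them, all patterns $\sigma$. Apply the sign map $3^N$ times to reach a cycle, and then $3^N$ more times while recording the signs that each state takes. This uses polynomial space, and it decides the condition in Theorem 4. □

### B.2 HARDNESS

Consider a deterministic polynomial-space machine and an input word. Encode configurations as bit strings of polynomial length. Choose $k\geq1$, polynomial in the input length, such that the machine halts in fewer than $2^k$ steps. Let halting configurations be their own successors, and extend the successor map to all strings of the given length.

Define a partial map $\pi$ on pairs $(\kappa,j)$ of such a string and a $k$-bit counter. If $j<2^k-1$, it takes one step and increments $j$. If $j=2^k-1$ and $\kappa$ is accepting, it returns the initial configuration with counter 0. Otherwise it is undefined. Every cycle of $\pi$ passes through the initial pair, so $\pi$ has a cycle if and only if the machine accepts.

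View $\pi$ as a partial map on $\{0,1\}^m$, and call $(w,1-w)\in\{0,1\}^{2m}$ the *code* of $w$. By De Morgan's laws, we can construct a polynomial-size circuit $P$ of AND and OR gates that maps the code of $w$ to the code of $\pi(w)$ if this is defined, and to 0 if it is not. Write its input as $(a,b)$. Taking the conjunction of each output with $\bigwedge_i(a_i\vee b_i)$ ensures that $P(a,b)=0$ whenever $a_i=b_i=0$ for some $i$. Inserting copy gates, we may assume that the inputs form layer 0, each gate reads from the preceding layer, and the outputs form layer $L\geq1$.

The states of $\mathrm T$ are the inputs, the gates, detectors $e_1,\dots,e_m$ and an alarm $s$. They are updated simultaneously:

- an AND gate takes the minimum of its arguments, and an OR gate their maximum;
- $e_i$ takes the minimum of $a_i$ and $b_i$;
- $s$ takes the maximum of $s,e_1,\dots,e_m$;
- each input takes the maximum of $s$ and the corresponding output.

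The operator $\mathrm T$ commutes with all threshold maps $f\mapsto\mathbb I_{\{f\ge\theta\}}$, and $\mathrm T^nf$ only takes values that $f$ takes. So $\mathrm T$ is convergent if and only if all its $\{0,1\}$-valued periodic orbits are constant.

Suppose that $\pi$ has no cycle, and consider such an orbit, with input layer $y_n$ at time $n$. The alarm is non-decreasing, hence constant. If it is 1, every $y_n$ is identically 1. If it is 0, no $y_n$ has $a_i=b_i=1$, and $y_{n+L+1}=P(y_n)$. Iterating $P$ from such a point ends in 0, so periodicity gives $y_n=0$ for all $n$. In both cases the inputs are constant in time, and hence so are all other states.

Suppose that $\pi$ has a cycle. Start with the code of a point of that cycle in layer 0, and with 0 elsewhere. The alarm stays 0. The input layer is a code at multiples of $L+1$ and is 0 at all other times, so the orbit does not converge.

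Thus $\mathrm T$ is convergent if and only if the machine rejects. Since PSPACE is closed under complements, this proves hardness. □

## C PROOF FOR THEOREM 9

Here $\mathrm T$ is monotone and convex, hence continuous, and has bounded orbits. We use two standard facts.

- F1. A pointwise bounded family of convex functions on $\mathbb R^{\mathcal X}$ has a common Lipschitz constant on each compact set [Rockafellar, 1970, Theorem 10.6]. This applies to the iterates of $\mathrm T$, which are convex by (P2) and (P3).
- F2. On a communication class $C$ of cyclicity $d_C$, there is a map $\psi\colon C\to\mathbb Z_{d_C}$ that increases by 1 along every edge in $C$. For $x,y\in C$, there are paths from $x$ to $y$ of every sufficiently large length congruent to $\psi(y)-\psi(x)$ modulo $d_C$ [Brualdi and Ryser, 1991, Section 3.4].

### C.1 SUPERHARMONIC FUNCTIONS

The set $\Omega$ of limit points of any orbit is non-empty and compact, and $\mathrm T\Omega=\Omega$. By (P2), its pointwise minimum is superharmonic, so $\mathcal H\neq\emptyset$. Also by (P2), $\mathcal H$ is closed under pointwise minima.

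The orbit of any $h\in\mathcal H$ decreases within $\mathcal H$ to a fixed point $\hat h$. By the definition of tightness, $\hat h=h$ on $\mathcal X_{\mathrm t}$. Similarly, if $\mathrm Tg\ge g$, then the orbit of $g$ increases to a fixed point.

Fix $h^*$ in the relative interior of $\mathcal H$.

*Proof of Lemma 7.* For any $h\in\mathcal H$, we can write $h^*=\lambda h+(1-\lambda)h'$ with $h'\in\mathcal H$ and $0<\lambda<1$. By (P3), for all $\epsilon\ge0$,
$$\mathrm T(h^*+\lambda\epsilon\mathbb I_y)(x)-h^*(x)\le\lambda\big(\mathrm T(h+\epsilon\mathbb I_y)(x)-h(x)\big).$$
Taking $\epsilon=0$ proves the first claim. The inequality and (P2) also provide some $\epsilon^*>0$ such that $\mathrm T(h^*+\epsilon^*\mathbb I_y)(x)\le h^*(x)$ for every pair $(x,y)$ that is not an edge. Put $\eta=\epsilon^*/N$. For non-empty $S$, the function $h^*+\eta\mathbb I_S$ is dominated by the average of $h^*+\epsilon^*\mathbb I_y$ over $y\in S$. The second claim follows from (P2) and (P3), and it is trivial for empty $S$. □

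*Proof of Lemma 8.* Let $x\Rightarrow y$. Letting $\epsilon\downarrow0$ in Definition 6 shows that $x$ is tight. Suppose that $y$ is not tight, so that $y\ne x$. By Lemma 7 and (P2), $h=h^*-\delta\mathbb I_y\in\mathcal H$ for small $\delta>0$. But $\mathrm T(h+\delta\mathbb I_y)(x)\le h^*(x)=h(x)$, a contradiction. So both ends of every edge are tight.

If $y$ has no incoming edge, Lemma 7 gives $\mathrm T(h^*+\eta\mathbb I_y)\le h^*$. Then $h^*+\eta\mathbb I_y\in\mathcal H$ shows that $y$ is not tight.

Every state that is accessible from an initial class has an incoming edge. Conversely, let $x$ be tight. Among the communication classes with access to $x$, choose one that no edge enters from outside. Its states are tight, so they have incoming edges, and the class is initial. □

Let $V$ be the linear space parallel to the affine hull of $\mathcal H$. For each $z\in V$, we have $h^*\pm\epsilon z\in\mathcal H$ for small $\epsilon$.

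**Lemma 14.** *For each initial class $C$, there is some $w_C\in V$ that is positive on $C$ and zero elsewhere. On $\mathcal X_{\mathrm t}$, every $z\in V$ equals a linear combination of the $w_C$.*

*Proof.* We first show that
$$\text{if }z\in V,\ z(x)=0\text{ and }x\Rightarrow y,\text{ then }z(y)=0.\tag{3}$$
For small $\epsilon>0$, the minimum $h=h^*-\epsilon|z|$ of $h^*\pm\epsilon z$ lies in $\mathcal H$. Moreover,
$$\mathrm T\big(h+\epsilon|z(y)|\mathbb I_y\big)(x)\le\mathrm Th^*(x)\le h^*(x)=h(x).$$
Definition 6 then forces $z(y)=0$.

Now fix an initial class $C$ and a fixed point $v$. For $z\ge0$ vanishing outside $C$, let $\mathrm Sz:=\mathbb I_C\cdot(\mathrm T(v+z)-v)\geq0$. The map $\mathrm S$ is continuous, monotone and convex, with $\mathrm S0=0$ and $v+\mathrm Sz\le\mathrm T(v+z)$. Hence $z_n:=\mathrm S^n\mathbb I_C$ satisfies $0\le z_n\le\mathrm T^n(v+\mathbb I_C)-v$, so this sequence is bounded. By convexity, the averages $w_n=\frac1n\sum_{k<n}z_k$ satisfy
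$$\mathrm Sw_n\le w_n+(z_n-z_0)/n.$$
If $z_n\le z_0$ for some $n\ge1$, let $w=w_n$. Otherwise $\max z_n\geq1$ for all $n$, so $\sum_xw_n(x)\ge1$, and we let $w$ be a limit point of $(w_n)$. In both cases $w\ge0$, $w\ne0$ and $\mathrm Sw\le w$. Multiplying $w$ by a factor in $]0,1]$ preserves these properties, so we may assume that $w\le\eta\mathbb I_C$.

Let $h=(v+h^*+w)/2$. On $C$, we have
$$2\mathrm Th\le\mathrm T(v+w)+\mathrm Th^*\le2h.$$
Since no edge enters $C$, Lemma 7 shows that outside $C$,
$$2\mathrm Th\le\mathrm Tv+\mathrm T(h^*+w)\le v+h^*=2h.$$
So $h$ and $(v+h^*)/2$ both lie in $\mathcal H$, and therefore $w\in V$. By (3), $w$ has no zero in $C$. We take $w_C=w$.

Finally, given $z\in V$, subtract a linear combination of the $w_C$ so that the result vanishes in some state of each initial class. By (3) and Lemma 8, it vanishes on $\mathcal X_{\mathrm t}$. □

The next lemma is a comparison principle, of the kind that Akian and Gaubert [2003] and Akian et al. [2011] use on critical nodes.

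**Lemma 15.** *If $\mathrm Ta\le a$, $\mathrm Tb\ge b$ and $b\le a$ on $\mathcal X_{\mathrm t}$, then $b\le a$.*

*Proof.* We first construct some $h^\sharp\in\mathcal H$ with $h^\sharp\ge a$ on $\mathcal X_{\mathrm t}$ and $\mathrm Th^\sharp<h^\sharp$ elsewhere. Let $w=\sum_Cw_C$, and choose $\epsilon>0$ with $h^*-\epsilon w\in\mathcal H$. Let $v$ and $v'$ be the limits of the orbits of $h^*$ and $h^*-\epsilon w$. For $s\geq0$, put $g_s=v+s(v-v')$. Since $v=(g_s+sv')/(1+s)$, (P3) gives $\mathrm Tg_s\ge g_s$. So there is a fixed point $v_s\ge g_s$.

Let $h^\sharp=(v_s+h^*)/2\in\mathcal H$. By Lemma 7 and (P3), $\mathrm Th^\sharp<h^\sharp$ outside $\mathcal X_{\mathrm t}$. On $\mathcal X_{\mathrm t}$, we have $h^\sharp\ge h^*+s\epsilon w/2$. By Lemma 14, applied to $a-h^*$, this is at least $a$ when $s$ is large.

Now fix $0<\lambda<1$, and let $h=(1-\lambda)a+\lambda h^\sharp\in\mathcal H$ and $z=\max\{b-h,0\}$. Then $z=0$ on $\mathcal X_{\mathrm t}$ and $\mathrm Th<h$ elsewhere. So there is some $\theta>0$ with $\theta z\le h-\mathrm Th$. We claim that
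$$\mathrm T(b+sz)\ge b+(1+\theta)sz\quad\text{for all }s\ge0.$$
In states where $z=0$, this follows from (P2). In a state $x$ with $z(x)>0$, we use (P3) and $b-z\le h$:
$$\begin{aligned}\mathrm T(b+sz)(x)&\ge(1+s)\mathrm Tb(x)-s\mathrm T(b-z)(x)\\&\ge(1+s)b(x)-s\big(h(x)-\theta z(x)\big)\\&=b(x)+(1+\theta)sz(x).\end{aligned}$$
It follows that $\mathrm T^n(b+z)\ge b+(1+\theta)^nz$. Since orbits are bounded, $z=0$. Thus $b\le h$, and we let $\lambda\downarrow0$. □

To study period $p$, we add a clock. Define the operator $\mathrm T_p$ for the state space $\mathcal X\times\mathbb Z_p$ by
$$(\mathrm T_pu)_t=\mathrm Tu_{t-1},\qquad u=(u_t)_{t\in\mathbb Z_p}.$$
It is monotone and convex and has bounded orbits, so all of the above applies to it. Its fixed points are the sequences $(\mathrm T^tu_0)_t$ with $\mathrm T^pu_0=u_0$.

**Lemma 16.** *The edges of $\mathcal R(\mathrm T_p)$ are the pairs $(x,t)\Rightarrow(y,t-1)$ with $x\Rightarrow y$. The tight states of $\mathrm T_p$ form the set $\mathcal X_{\mathrm t}\times\mathbb Z_p$, and $\mathrm T_p$ has $\sum_C\gcd(p,d_C)$ initial classes.*

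*Proof.* The constant sequence $u_t=h^*$ is superharmonic for $\mathrm T_p$. Testing with it and using Lemma 7 excludes all other edges.

Conversely, suppose that $u$ is superharmonic for $\mathrm T_p$ and $\mathrm T(u_{t-1}+\epsilon\mathbb I_y)(x)\le u_t(x)$ for some $t$ and $\epsilon>0$. By (P3), the average $\bar u$ of the functions $u_s$ lies in $\mathcal H$, and $\mathrm T(\bar u+\frac\epsilon p\mathbb I_y)(x)\le\bar u(x)$. So there is no edge from $x$ to $y$. This proves the first claim, and the second follows from Lemma 8.

For an initial class $C$, the residue of $\psi(x)+t$ modulo $\gcd(p,d_C)$ is preserved along the edges in $C\times\mathbb Z_p$. By (F2) and the Chinese remainder theorem, any two states with the same residue communicate. So $C\times\mathbb Z_p$ splits into $\gcd(p,d_C)$ initial classes. Every tight state of $\mathrm T_p$ is accessible from one of the classes obtained in this way, so there are no others. □

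### C.2 SUFFICIENCY

**Proposition 17.** *The operator $\mathrm T^d$ is convergent.*

*Proof.* Fix $f$. For $t\in\mathbb Z_d$, let $\Omega_t$ be the set of limit points of $(\mathrm T^{nd+t}f)_n$. These sets are non-empty and compact, and $\mathrm T\Omega_{t-1}=\Omega_t$. Let $a_t$ and $b_t$ be the pointwise minimum and maximum of $\Omega_t$. By (P2), $\mathrm T_da\le a$ and $\mathrm T_db\ge b$. By Lemmas 15 and 16, it suffices to prove that $a_t(x)=b_t(x)$ for all $t$ and all $x\in\mathcal X_{\mathrm t}$, since then every $\Omega_t$ is a singleton.

By Lemma 8, there is a path to $x$, of length $m$ say, from a state $x_0$ in an initial class. By (F2), there are paths of length $m+nd$ from $x_0$ to $x$ for all large $n$. Choose $g_0\in\Omega_{t+m}$ with $g_0(x_0)=a_{t+m}(x_0)$. Then choose $g_k\in\Omega_{t+m-k}$ with $\mathrm Tg_{k+1}=g_k$ for all $k\geq0$.

Suppose that $g_k(y)=a_{t+m-k}(y)$ and $y\Rightarrow y'$. Then $g_{k+1}(y')=a_{t+m-k-1}(y')$. Otherwise we would have $g_{k+1}\ge a_{t+m-k-1}+\epsilon\mathbb I_{y'}$ for some $\epsilon>0$, and Lemma 16 would give $g_k(y)=\mathrm Tg_{k+1}(y)>a_{t+m-k}(y)$. Following the paths above, we find that $g_{m+nd}(x)=a_t(x)$ for all large $n$.

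Let $g\in\Omega_t$ be a limit point of $(g_{m+nd})_n$. Since $\mathrm T^{kd}g_{m+nd}=g_{m+(n-k)d}$ for $n\geq k$, continuity gives $\mathrm T^{kd}g(x)=a_t(x)$ for all $k\ge0$. By (F1), there is a constant $K$ such that
$$\sup_{k\ge0}\big|\mathrm T^{(n+k)d+t}f(x)-a_t(x)\big|\le K\,\|\mathrm T^{nd+t}f-g\|\quad\text{for all }n.$$
The right-hand side tends to zero along a subsequence. So $\mathrm T^{nd+t}f(x)$ converges to $a_t(x)$, and $b_t(x)=a_t(x)$. □

### C.3 NECESSITY AND DIMENSION

*Proof of Theorem 9.* We start with (iii). By Lemma 15, two fixed points that agree on $\mathcal X_{\mathrm t}$ are equal. Every $h\in\mathcal H$ agrees on $\mathcal X_{\mathrm t}$ with the fixed point $\hat h$. So restriction is a bijection from the set of fixed points onto the convex set $\mathcal H|_{\mathcal X_{\mathrm t}}$. By Lemma 14, the dimension of this set is the number of initial classes. Applying this to $\mathrm T_p$ and using Lemma 16 gives (iii). Denote the resulting convex set by $K_p$, and its dimension by $D(p)=\sum_C\gcd(p,d_C)$.

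For (ii), Proposition 17 shows that every periodic point is fixed by $\mathrm T^d$, so its minimal period divides $d$. Conversely, let $p$ divide $d$. Then $p$ is the least common multiple of the numbers $\gcd(p,d_C)$. Hence $D(q)<D(p)$ for every proper divisor $q$ of $p$. The fixed points of $\mathrm T^q$ contribute a linear copy of $K_q$ to $K_p$. Finitely many convex sets of lower dimension cannot cover $K_p$, so some point has minimal period $p$.

For (i), if $d$ divides $p$, then $\mathrm T^p$ is convergent by Proposition 17. If $\mathrm T^p$ is convergent, it fixes every periodic point of $\mathrm T$. By (ii), one of these has minimal period $d$, so $d$ divides $p$.

The first sentence of the theorem is the case $p=1$, together with the fact that convergent orbits are bounded. □

## D PROOFS REGARDING THE SPLITTING PROCEDURE

Here $\mathrm T$ satisfies (P2)–(P4) and has a fixed point $v$, so its orbits are bounded. For each state $x$, let
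$$\mathcal L_x:=\{z\colon\mathrm T(v+\epsilon z)(x)\le v(x)\text{ for some }\epsilon>0\}.$$
By (P3), the inequality then holds for all smaller $\epsilon$, and $\mathcal L_x$ is a convex cone containing 0. By (P2), it contains every function dominated by one of its elements. For $x,y\in A$, the pair $(x,y)$ is *not* an edge of $\mathcal G_A$ exactly when $\mathbb I_y-\alpha\mathbb I_{A^{\mathrm c}}\in\mathcal L_x$ for some $\alpha>0$, and hence for all larger $\alpha$.

**Lemma 18.** *If $\mathcal G_A$ is strongly connected, then all its edges belong to $\mathcal R(\mathrm T)$.*

*Proof.* Let $h\in\mathcal H$. By (P4), we may assume that $\min_A(h-v)=0$. For some $\alpha>0$ and all $y\in A$, we then have
$$h\ge v-\alpha\mathbb I_{A^{\mathrm c}}+\big(h(y)-v(y)\big)\mathbb I_y.$$
If $h(x)=v(x)$ and $(x,y)$ is an edge of $\mathcal G_A$, then $h(y)=v(y)$, because otherwise (2) gives $\mathrm Th(x)>h(x)$. By strong connectivity, $h=v$ on $A$. For every edge $(x,y)$ of $\mathcal G_A$ and every $\epsilon>0$, it follows that
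$$\mathrm T(h+\epsilon\mathbb I_y)(x)\ge\mathrm T(v-\alpha\mathbb I_{A^{\mathrm c}}+\epsilon\mathbb I_y)(x)>v(x)=h(x).\qquad\square$$

*Proof of Proposition 10.* By Lemma 18, we only need to show that $\mathcal R(\mathrm T)$ has no other edges. We claim that at every stage of the procedure, there is a function $z$ such that
$$z-z(x)+\mathbb I_{A^{\mathrm c}}\in\mathcal L_x\quad\text{for every part }A\text{ and every }x\in A.\tag{4}$$
Initially, $z=0$ works. Suppose that $A$ is split into $S_1,\dots,S_k$, numbered so that no edge of $\mathcal G_A$ goes from $S_i$ to $S_j$ with $j>i$. Choose one $\alpha>0$ that witnesses all missing edges of $\mathcal G_A$. Let $\rho=\sum_jj\mathbb I_{S_j}$ and $z'=Mz+\rho$, with $M\ge\max\{k+1,kN\alpha\}$.

For $x\in S_i$, we have
$$z'-z'(x)+\mathbb I_{S_i^{\mathrm c}}=M\big(z-z(x)+\mathbb I_{A^{\mathrm c}}\big)+\big(\rho-i+\mathbb I_{S_i^{\mathrm c}}-M\mathbb I_{A^{\mathrm c}}\big).$$
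The last bracket is at most $k$ on $Y=\bigcup_{j>i}S_j$, at most 0 on $A\setminus Y$, and at most $-M$ on $A^{\mathrm c}$. So it is dominated by $k\sum_{y\in Y}(\mathbb I_y-\alpha\mathbb I_{A^{\mathrm c}})\in\mathcal L_x$, and the left-hand side lies in $\mathcal L_x$. For $x$ in another part $B$, we have
$$z'-z'(x)+\mathbb I_{B^{\mathrm c}}\le M\big(z-z(x)+\mathbb I_{B^{\mathrm c}}\big)\in\mathcal L_x.$$
This proves (4) for the new partition.

Take $z$ as in (4) for the final partition. Since $z-z(x)\in\mathcal L_x$ for all $x$, (P4) shows that $h=v+\epsilon z\in\mathcal H$ for small $\epsilon>0$. Let $x$ lie in the final part $A$, and suppose that $(x,y)$ is not an edge of $\mathcal G_A$. Then $z-z(x)+\delta\mathbb I_y\in\mathcal L_x$ for some $\delta>0$. Indeed, for $y\notin A$, this follows from (4) with $\delta=1$. For $y\in A$, add $\alpha^{-1}(\mathbb I_y-\alpha\mathbb I_{A^{\mathrm c}})\in\mathcal L_x$ to the function in (4), with $\alpha$ large. By (P4), $\mathrm T(h+\epsilon\delta\mathbb I_y)(x)\le h(x)$ for small $\epsilon$. So $(x,y)$ is not an edge of $\mathcal R(\mathrm T)$. □

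*Proof of Proposition 11.* Take $v=0$. By (P2), $C\subseteq A$ implies $\mathcal G_C\subseteq\mathcal G_A$.

Let $C$ be a maximal communication class of $\mathcal G_{A_k}$, and let $x,y\in C$. Suppose that $\mathbb I_y-\beta\mathbb I_{C^{\mathrm c}}\in\mathcal L_x$ for some $\beta>0$. No edge leaves $C$, so for large $\alpha$ we may add $\beta(\mathbb I_{y'}-\alpha\mathbb I_{A_k^{\mathrm c}})\in\mathcal L_x$ for each $y'\in A_k\setminus C$. This gives $\mathbb I_y-\alpha'\mathbb I_{A_k^{\mathrm c}}\in\mathcal L_x$ for some $\alpha'>0$. Hence $\mathcal G_C$ is the restriction of $\mathcal G_{A_k}$ to $C$. It is strongly connected, and it contains an edge because every state of $A_k$ has an outgoing edge in $\mathcal G_{A_k}$ [De Bock et al., 2026, Lemma 7]. By Lemma 18 and Proposition 10, $C$ lies in an initial class.

Conversely, let $C$ be an initial class. Every $x\in C$ has an outgoing edge in $\mathcal G_C$. Letting $\epsilon\downarrow0$ in (2) with $\alpha=1$ gives $\overline{\mathrm T}\mathbb I_C\ge\mathbb I_C$. If $C\subseteq A_k$, then $C$ lies in a single communication class of $\mathcal G_{A_k}$. If that class is not maximal, then $C\cap B_k=\emptyset$. On $C$, we then have
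$$\underline{\mathrm T}^n\mathbb I_{B_k}\le1-\overline{\mathrm T}^n\mathbb I_C=0\quad\text{for all }n,$$
so $C\subseteq A_{k+1}$. Since $A_1=\mathcal X$ and the construction ends with the empty set, $C$ lies in a maximal communication class of some $\mathcal G_{A_k}$.

Both families consist of pairwise disjoint classes, and each member of one lies in a member of the other. They therefore coincide, and in both cases the edges on $C$ are those of $\mathcal G_C$. □
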